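# A SHORT PROOF OF NONASYMPTOTIC μP CONCENTRATION WITH AN APPLICATION TO DOMAIN REWEIGHTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under Maximal Update Parameterization (μP), the output of a width-$m$ network after a fixed number of gradient steps has a deterministic limit. A recent theorem bounds the finite-width error by $\widetilde O(m^{-1/2})$, with high probability, for scalar-input two-layer linear and quadratic networks and three-layer linear networks. We give a short, self-contained proof. In each model, the output is a width-independent polynomial in finitely many elementary statistics of the initialization. These are empirical moments for two layers, and the entries of a tridiagonal form of the network for three. Concentration passes through sums and products, so the theorem reduces to counting degrees. The argument also removes the factors of $\log m$ and gives the optimal power of $\log(1/\delta)$, where $\delta$ is the failure probability.

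## 1 INTRODUCTION

Small networks are often trained to predict the behavior of large ones. μP supports this practice, because networks of growing width approach a common feature-learning limit (Yang & Hu, 2021). To compare two finite widths, one needs a rate. Anonymous (2026, Theorem 4.1), which we call the *source paper*, proves the rate $\widetilde O(m^{-1/2})$ for three shallow models.

The obstacle is that training makes the neurons dependent. For two layers, the source paper couples the network to independent reference particles and controls the gap by a bootstrap. For three layers, it propagates derivative bounds along training and applies the Poincaré inequality and hypercontractivity. It then locates the mean through a dictionary of matrix words and a Wick expansion. Together these arguments occupy more than thirty intermediate statements.

We make every distributional calculation at initialization. After that we use only the triangle and Cauchy–Schwarz inequalities, which hold under any dependence. The contributions are the following.

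- We prove the full theorem with four short lemmas and two inductions (Appendices B–E). We use no result of the source paper and no Tensor Program theorem. The existence of the limit is part of the conclusion.
- The same proof removes $\log m$ and lowers the logarithmic exponent from $2\cdot7^{T+2}+1$ to at most $\frac32\cdot5^T$. Our exponents are optimal among bounds valid for all widths and confidence levels.
- We recover the cross-width stability of KL-regularized domain weights in a few further lines.

## 2 Related Work

**Finite-Width Bounds under μP.** The source paper is the closest work. Polynomial closure and degree counting already appear in its three-layer analysis (Lemmas F.3, F.6 and F.9), and its Appendix I treats two-layer linear networks through the initial covariance. We build on these ideas, with a choice of variables that makes the rest of that analysis unnecessary. Chizat et al. (2024) identify the limit of three-layer linear networks by the method of moments, with mean-square error $O(m^{-1+\varepsilon})$. The limiting system in Remark E.1 is theirs, as is the observation that its iterates have finite support. Our proof uses the same support property exactly at finite width. Yang & Hu (2021) expand trained two-layer linear weights in the initial ones, and Hayou (2025) expands the output of a linear network as a polynomial in the learning rate.

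**Other Quantitative Width Limits.** Agazzi et al. (2026) give rates for forward tensor programs, and Mosig García (2026) extends them to backward passes and training in the NTK parameterization. Altrock & Dereich (2026) couple general μP networks to independent neurons, assuming globally Lipschitz activations. Zhang & Hayou (2026) obtain $L^2$ rates for linear residual networks with clipped gradients. Table 1 compares the works nearest to our setting.

**Gaussian Tools.** The reduction of Gaussian matrices to banded form by reflections is classical (Trotter, 1984; Silverstein, 1985; Dumitriu & Edelman, 2002). Lemma D.1 is a variant with two starting vectors. Deift & Trogdon (2019) and Paquette & Trogdon (2020) use such reductions to analyze the conjugate gradient method, and Lu (2021) uses adaptive reflections to simulate iterations on random matrices. Lemma B.2 is the usual product rule for sub-Weibull variables (Vladimirova et al., 2020), applied to deviations from a limit. Lemma B.3 and its proof are due to Maurey and Pisier (Pisier, 1986).

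## 3 Preliminaries and Notations

**Computation Model.** We use the models of the source paper, with scalar inputs, Gaussian μP initialization and loss $\frac12(g-y)^2$. Our conventions are as follows.

1. The horizon $T$ is fixed, and the data satisfy $|\xi_t|\le1$ and $|y_t|\le Y$. A random training sequence must be independent of the initialization, and we condition on it.
2. The network function after $t$ steps is $g_t^{(m)}(\xi)$, and $g_t^{(m)}:=g_t^{(m)}(\xi_t)$. We often drop the superscript.
3. The base learning rate is $1$. Another fixed rate multiplies $\rho_t$ below and changes only constants.
4. Constants $C$ may depend on $T$, $Y$ and fixed indices, such as a degree or the position of an entry. They never depend on $m$, $p$, $\delta$ or the particular data.
5. We write $|x|$ for the Euclidean norm and $\|X\|_p:=(\mathbb E|X|^p)^{1/p}$. A standard Gaussian $Z$ satisfies $\|Z\|_p\le\sqrt p$.

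**Gradient descent with two layers.** Let $\sigma(z)=z^k$ with $k\in\{1,2\}$. Let $U_t\in\mathbb R^m$ hold the hidden weights, and let $V_t\in\mathbb R^m$ hold $m$ times the output weights. The entries of $U_0,V_0$ are independent $\mathcal N(0,1)$. Products of these vectors are coordinatewise, and $\langle F\rangle:=m^{-1}\sum_\alpha F_\alpha$. With $\rho_t:=\xi_t^k(g_t-y_t)$, the μP recursion is

$$g_t(\xi)=\xi^k\langle V_tU_t^k\rangle,\qquad V_{t+1}=V_t-\rho_tU_t^k,\qquad U_{t+1}=U_t-k\rho_tV_tU_t^{k-1}.\tag{1}$$

**Gradient descent with three linear layers.** Let $u_t$ be the input weights divided by $\sqrt m$, let $v_t$ be the output weights multiplied by $\sqrt m$, and let $W_t$ be the middle matrix. All entries of $u_0,v_0,W_0$ are then independent $\mathcal N(0,1/m)$. With $\rho_t:=\xi_t(g_t-y_t)$, the μP recursion is

$$\begin{gathered}g_t(\xi)=\xi\,v_t^\top W_tu_t,\qquad W_{t+1}=W_t-\rho_tv_tu_t^\top,\\ u_{t+1}=u_t-\rho_tW_t^\top v_t,\qquad v_{t+1}=v_t-\rho_tW_tu_t.\end{gathered}\tag{2}$$

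Let $n$ be the degree of the output in the weights, so $n=k+1$ in (1) and $n=3$ in (2). Set

$$D_t:=(2n-1)^t,\qquad b_t:=nD_t/2.$$

## 4 Theoretical Results

We state the concentration theorem first, and then show that its logarithmic exponent cannot be lowered.

**Theorem 4.1** (Output concentration on a fixed horizon). *In each setting below, $g_t^{(m)}$ converges almost surely to a deterministic number $\bar g_t$ for every $t\le T$. There is a constant $C_T$, depending only on $T$ and $Y$, such that for all $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{0\le t\le T}\big|g_t^{(m)}-\bar g_t\big|\le C_T\,m^{-1/2}\Big(1+\log\frac1\delta\Big)^{b_T}.\tag{3}$$

*The settings and exponents are:*

1. *two layers and $\sigma(z)=z$, with $b_T=3^T$;*
2. *two layers and $\sigma(z)=z^2$, with $b_T=\frac32\cdot5^T$;*
3. *three linear layers, with $b_T=\frac32\cdot5^T$.*

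*Remark* 4.2. Theorem 4.1 of the source paper has the factor $\big(1+\log\frac{2m(T+1)}\delta\big)^{a_T}$ with $a_T=2\cdot7^{T+2}+1$. Both its base and its exponent exceed ours, so (3) implies that theorem. The limit is the same, namely the almost-sure infinite-width output. Remark E.1 also matches it with the explicit descriptions used there. The proof is in Appendices B–E.

**Necessity of the exponent.** The extreme tail at width one already requires the power $b_T$.

**Proposition 4.3** (Optimal logarithmic exponent). *In each setting, Theorem 4.1 becomes false if $b_T$ is replaced by a smaller number.*

The proof is in Appendix F.

## 5 Key Techniques and Proof Sketch

### 5.1 Key Challenge

Say that a random scalar has *degree* $d$ if its $L^p$ distance to a constant is $O(p^{d/2}m^{-1/2})$. A sum of a fixed number of such scalars keeps the degree, and a product adds degrees. Gradient descent consists of sums and products, but its sums have $m$ terms. The task is therefore to rewrite it so that the number of terms does not depend on $m$.

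### 5.2 Proof Sketch for Two-Layer Networks

Every neuron is the same polynomial of its own initial pair $(U_{0,\alpha},V_{0,\alpha})$. The coefficients are random, but all neurons share them, so they factor out of averages. What remains is a fixed number of initial empirical moments.

### 5.3 Proof Sketch for Three-Layer Networks

Rotating the two hidden layers changes no output. We choose rotations that put $u_0$ and $v_0$ on the first coordinate axis and make $W_0$ tridiagonal. Each gradient step then reaches one new coordinate, so the sums at time $t$ run over only $t+1$ indices.

In both cases, weights of degree $D$ give a residual of degree $nD$ and an output gradient of degree $(n-1)D$. The next weights have degree $(2n-1)D$, which explains $D_t$ and $b_t$.

## 6 Application to Domain Reweighting

Fix $\lambda>0$ and finite datasets $\mathcal D_1,\dots,\mathcal D_K$ obeying the data bounds. Let $\widehat{\mathbb E}_i$ denote the average over $(\xi,y)\in\mathcal D_i$. The KL-regularized algorithm of the source paper is recursion (1) with

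$$\ell_{i,t}:=\widehat{\mathbb E}_i\big[(g_t(\xi)-y)^2\big],\qquad \pi_t:=\operatorname{softmax}(\lambda\ell_t),\qquad \rho_t:=2\sum_{i=1}^K\pi_{i,t}\,\widehat{\mathbb E}_i\big[\xi^k(g_t(\xi)-y)\big].$$

The same degree count gives the rate in Theorem 6.1 of that paper; see Appendix G.

**Corollary 6.1** (Stability of domain weights). *There are deterministic weights $\bar\pi_t$ and a constant $C=C(T,Y,K,\lambda)$ such that for all $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\max_{0\le t\le T}\ \max_{i\le K}|\pi_{i,t}-\bar\pi_{i,t}|\le Cm^{-1/2}\Big(1+\log\frac1\delta\Big)^{n(4n-1)^T}.$$

## 7 Conclusion

In the three models considered, a fixed number of gradient steps reads only a fixed number of elementary statistics of the initialization. Once these are identified, one induction per architecture gives the limit, the rate and the tail bound together.

**Limitations.** The rotation argument needs Gaussian weights and linear activations. We do not optimize $C_T$, and Proposition 4.3 does not exclude better tails when $m$ is large compared with $\log(1/\delta)$.

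## A Comparison with Prior Work

Table 1: Fixed-horizon guarantees under μP and the arguments behind them.

| Work and model | Guarantee | Argument |
|---|---|---|
| Yang & Hu (2021); general MLPs | Almost-sure limit | Gaussian conditioning |
| Chizat et al. (2024); three-layer linear, vector inputs, sub-Gaussian weights | Mean-square error $O(m^{-1+\varepsilon})$ | Method of moments |
| Anonymous (2026); models (1) and (2) | $m^{-1/2}$ times a power $a_T$ of $\log(m/\delta)$ | Particle coupling, derivative propagation, hypercontractivity, word closure, Wick expansion |
| This work; models (1) and (2) | $m^{-1/2}$ times the optimal power $b_T$ of $\log(1/\delta)$ | Initial moments, tridiagonal form, degree count |

## B Technical Lemmas

**Definition B.1.** For an integer $d\ge0$, let $\mathcal S_d$ be the set of sequences $X=(X^{(m)})_{m\ge1}$ of real random variables for which there is a deterministic number $\bar X$, independent of $m$, with

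$$|\bar X|\le C,\qquad \|X^{(m)}-\bar X\|_p\le Cp^{d/2}m^{-1/2}\quad\text{for all }m\ge1,\ p\ge2.$$

We call $\bar X$ the limit of $X$. The sets $\mathcal S_d$ are vector spaces, increase with $d$, and contain the constants. The limit is linear in $X$.

**Lemma B.2** (Product rule). *If $X\in\mathcal S_d$ and $X'\in\mathcal S_{d'}$, with any dependence between them, then $XX'\in\mathcal S_{d+d'}$ with limit $\bar X\bar X'$.*

*Proof.* Put $\Delta:=X-\bar X$ and $\Delta':=X'-\bar X'$. Then

$$XX'-\bar X\bar X'=\bar X\Delta'+\bar X'\Delta+\Delta\Delta'.$$

The first two terms obey the required bound by definition. For the third, Cauchy–Schwarz gives $\|\Delta\Delta'\|_p\le\|\Delta\|_{2p}\|\Delta'\|_{2p}\le Cp^{(d+d')/2}m^{-1}$. □

**Lemma B.3** (Maurey–Pisier inequality). *Let $G$ be a standard Gaussian vector, and let $f$ be a $C^1$ function whose gradient has polynomial growth. For $p\ge2$,*

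$$\|f(G)-\mathbb Ef(G)\|_p\le2\sqrt p\,\big\||\nabla f(G)|\big\|_p.$$

*Proof.* Let $G'$ be an independent copy of $G$, and set $G_s:=G\sin s+G'\cos s$. For each $s$, the pair $(G_s,\frac{d}{ds}G_s)$ has the law of $(G,G')$. Also $f(G)-f(G')=\int_0^{\pi/2}\nabla f(G_s)\cdot\frac{d}{ds}G_s\,ds$. The Jensen and Minkowski inequalities give

$$\|f(G)-\mathbb Ef(G)\|_p\le\|f(G)-f(G')\|_p\le\frac\pi2\|\nabla f(G)\cdot G'\|_p=\frac\pi2\|Z\|_p\big\||\nabla f(G)|\big\|_p,$$

where the equality follows by conditioning on $G$. □

**Lemma B.4** (Initial statistics). *Fix integers $i,j\ge0$.*

1. *The empirical moment $\langle U_0^iV_0^j\rangle$ lies in $\mathcal S_{i+j}$, with limit $\mathbb EZ^i\,\mathbb EZ^j$.*
2. *The norm $R$ of a vector of $\max(m-i,0)$ independent $\mathcal N(0,1/m)$ entries lies in $\mathcal S_1$, with limit $1$. The empty vector has norm $0$.*

*Proof.* For part 1, we may assume $i+j\ge1$. Let $\phi(a,b):=a^ib^j$ and $f:=m^{-1}\sum_\alpha\phi(U_{0,\alpha},V_{0,\alpha})$. Then $|\nabla f|^2=m^{-2}\sum_\alpha|\nabla\phi(U_{0,\alpha},V_{0,\alpha})|^2$. The triangle inequality in $L^{p/2}$ gives

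$$\big\||\nabla f|\big\|_p\le m^{-1/2}\big\||\nabla\phi(U_{0,1},V_{0,1})|\big\|_p\le Cm^{-1/2}p^{(i+j-1)/2}.$$

Now apply Lemma B.3.

For part 2, apply Lemma B.3 to $f(x)=(\epsilon+|x|^2/m)^{1/2}$, which has $|\nabla f|\le m^{-1/2}$, and let $\epsilon\downarrow0$. This gives $\|R-\mathbb ER\|_p\le2\sqrt{p/m}$, a bound that is trivial when $m\le i$. Since $\mathbb ER\ge0$,

$$|\mathbb ER-1|\le|(\mathbb ER)^2-1|\le\operatorname{Var}R+|\mathbb ER^2-1|\le(8+i)/m.\qquad\square$$

## C Two-Layer Linear and Quadratic Setting

**Proposition C.1** (Two-layer degree count). *Under (1), $g_t\in\mathcal S_{nD_t}$ for every $t\le T$.*

*Proof.* Let $\mathcal V_d$ be the set of sequences of random vectors in $\mathbb R^m$ of the form

$$F=\sum_{i+j\le d}c_{ij}\,U_0^iV_0^j,\qquad\text{with scalars }c_{ij}\in\mathcal S_{d-i-j}.$$

These are vector spaces that increase with $d$. They satisfy

$$\mathcal V_d\cdot\mathcal V_{d'}\subseteq\mathcal V_{d+d'},\qquad \mathcal S_d\cdot\mathcal V_{d'}\subseteq\mathcal V_{d+d'},\qquad \langle\mathcal V_d\rangle\subseteq\mathcal S_d.\tag{4}$$

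The first two inclusions follow by applying Lemma B.2 to the coefficients. The third follows from $\langle F\rangle=\sum c_{ij}\langle U_0^iV_0^j\rangle$ and Lemmas B.2 and B.4.

We show by induction that $U_t,V_t\in\mathcal V_{D_t}$. This is clear for $t=0$. If it holds at time $t$, then (4) gives $g_t,\rho_t\in\mathcal S_{nD_t}$. It also gives $U_t^k,\ V_tU_t^{k-1}\in\mathcal V_{(n-1)D_t}$. By (1) and (4), both $U_{t+1}$ and $V_{t+1}$ lie in $\mathcal V_{(2n-1)D_t}=\mathcal V_{D_{t+1}}$. □

## D Three-Layer Linear Setting

**Lemma D.1** (Tridiagonal form). *Let $u,v\in\mathbb R^N$ and $W\in\mathbb R^{N\times N}$ have jointly independent $\mathcal N(0,1/m)$ entries. There are orthogonal matrices $P,Q$, measurable functions of $(u,v,W)$, such that*

$$Qu=|u|e_1,\qquad Pv=|v|e_1,\qquad J:=PWQ^\top\text{ is tridiagonal}.$$

*Each $J_{ii}$ is $\mathcal N(0,1/m)$. Each of $J_{i,i+1}$ and $J_{i+1,i}$ is distributed as the norm of a vector of $N-i$ independent $\mathcal N(0,1/m)$ entries.*

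*Proof.* We use induction on $N$. Let $Q_0$ and $P_0$ be the reflections that send $u$ to $|u|e_1$ and $v$ to $|v|e_1$, taking the identity if the vector is already in place. They are independent of $W$, so $P_0WQ_0^\top$ has the law of $W$. This settles $N=1$. For $N>1$, write

$$P_0WQ_0^\top=\begin{pmatrix}w&u'^\top\\ v'&W'\end{pmatrix}.$$

The triple $(u',v',W')$ satisfies the hypothesis in dimension $N-1$. Let $P',Q',J'$ be the matrices it yields. Set $P:=\operatorname{diag}(1,P')P_0$ and $Q:=\operatorname{diag}(1,Q')Q_0$. The new factors fix $e_1$, and

$$PWQ^\top=\begin{pmatrix}w&|u'|e_1^\top\\ |v'|e_1&J'\end{pmatrix}.$$

This matrix is tridiagonal, and its entries have the stated laws. □

**Proposition D.2** (Three-layer degree count). *Under (2), $g_t\in\mathcal S_{3D_t}$ for every $t\le T$, where $D_t=5^t$.*

*Proof.* For any orthogonal $P,Q$, the triple $(Qu_t,Pv_t,PW_tQ^\top)$ also solves (2) and has the same outputs. This identity is pathwise, so $P$ and $Q$ may depend on the initialization. We may therefore start from the form given by Lemma D.1 with $N=m$.

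Pad the vectors and matrices with zeros, so that each entry is defined for all $m\ge1$. Recursion (2) is unaffected. We prove two claims by induction on $t$.

1. The vectors $u_t,v_t$ vanish beyond coordinate $t+1$, and $W_t-W_0$ vanishes outside its top-left $t\times t$ block.
2. Each fixed entry of $u_t$, $v_t$ and $W_t$ lies in $\mathcal S_{D_t}$.

*Base case.* Claim 1 holds by construction. The first entries of $u_0,v_0$ and the entries of $W_0$ next to the diagonal lie in $\mathcal S_1$ with limit $1$, by Lemma B.4. Every other entry is, for each $m$, either zero or $\mathcal N(0,1/m)$. It therefore lies in $\mathcal S_1$ with limit $0$.

*Inductive step.* Assume both claims at time $t$. Since $W_0$ is tridiagonal, claim 1 shows that $W_tu_t$ and $W_t^\top v_t$ vanish beyond coordinate $t+2$. Also $v_tu_t^\top$ vanishes outside its top-left $(t+1)\times(t+1)$ block. This gives claim 1 at time $t+1$.

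Next,

$$g_t=\xi_t\sum_{i,j\le t+1}v_{t,i}\,W_{t,ij}\,u_{t,j},$$

so $g_t,\rho_t\in\mathcal S_{3D_t}$ by Lemma B.2. Each fixed entry of $W_tu_t$, $W_t^\top v_t$ or $v_tu_t^\top$ is a sum of at most $t+1$ products of two fixed entries, so it lies in $\mathcal S_{2D_t}$. Multiplying by $\rho_t$ and using (2) gives claim 2 at time $t+1$, since $5D_t=D_{t+1}$. □

## E Proof of the Concentration Theorem

*Proof of Theorem 4.1.* By Propositions C.1 and D.2, in all three settings there are deterministic numbers $\bar g_t$ with

$$\|g_t^{(m)}-\bar g_t\|_p\le Cp^{b_T}m^{-1/2}\qquad(t\le T,\ m\ge1,\ p\ge2).$$

Taking $p=4$ gives $\sum_m\mathbb E|g_t^{(m)}-\bar g_t|^4<\infty$. Hence $g_t^{(m)}\to\bar g_t$ almost surely, however the different widths are coupled.

Now take $p=2+\log\frac{T+1}\delta$. By Markov's inequality,

$$\mathbb P\big(|g_t^{(m)}-\bar g_t|>eCp^{b_T}m^{-1/2}\big)\le e^{-p}\le\frac\delta{T+1}.$$

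A union bound over $t$ gives (3), because $p\le(2+\log(T+1))(1+\log\frac1\delta)$. □

*Remark* E.1 (Explicit forms of the limit). Limits respect sums and products, so the proofs also compute $\bar g_t$.

For two layers, replace each coefficient $c_{ij}$ produced by the induction with $\bar c_{ij}$. By Lemma B.4, the result is recursion (1) with $\langle\cdot\rangle$ replaced by expectation. This is the reference-particle recursion of the source paper.

For three layers, $\bar g_t$ is the output of (2) started from $u_0=v_0=e_1$ and $W_{0,ij}=\mathbf 1\{|i-j|=1\}$. This is the scalar-input system of Chizat et al. (2024). The source paper's word-closed limit expands $g_t$ as a fixed polynomial in inner products and replaces each by its limiting mean. The inner products that arise from expanding (2) are unchanged by our rotations, and are fixed polynomials in finitely many entries of the rotated initialization. Each thus lies in some $\mathcal S_d$, and its mean tends to its limit. By Lemma B.2, that construction also returns $\bar g_t$.

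## F Proof of the Optimality of the Exponent

*Proof of Proposition 4.3.* Take $m=1$, $\xi_t=1$ and $y_t=0$. The initial weights form a standard Gaussian vector $\theta_0$ in $\mathbb R^2$ or $\mathbb R^3$. The recursion is $\theta_{t+1}=\theta_t-f(\theta_t)\nabla f(\theta_t)$, where $f$ is $VU^k$ or $vWu$.

Each coordinate of $f\nabla f$ is a nonzero monomial of degree $2n-1>1$. By induction, each coordinate of $\theta_t$ is a polynomial in $\theta_0$ of degree exactly $D_t$. Hence $g_T$ has degree exactly $nD_T=2b_T$.

Choose a closed ball $B$ of positive radius on which the top homogeneous part of $g_T$ does not vanish. There are $c,A>0$ such that, for all large $r$,

$$|g_T-\bar g_T|\ge cr^{2b_T}\ \text{ on }\{\theta_0\in rB\},\qquad \mathbb P(\theta_0\in rB)>e^{-Ar^2}.$$

Suppose (3) holds with exponent $b$, and take $\delta=e^{-Ar^2}$. The event in (3) must meet $\{\theta_0\in rB\}$, so $cr^{2b_T}\le C_T(1+Ar^2)^b$. Letting $r\to\infty$ gives $b\ge b_T$. □

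## G Proof of Domain-Weight Stability

*Proof of Corollary 6.1.* By Definition B.1, a fixed Lipschitz function of finitely many elements of $\mathcal S_d$ lies in $\mathcal S_d$. This applies to softmax, whose derivatives are bounded.

Suppose $U_t,V_t\in\mathcal V_D$. By (4), $q_t:=\langle V_tU_t^k\rangle\in\mathcal S_{nD}$. Each $\ell_{i,t}$ is a quadratic in $q_t$ with bounded coefficients, so $\ell_{i,t},\pi_{i,t}\in\mathcal S_{2nD}$. Then $\rho_t\in\mathcal S_{3nD}$, and (1) gives $U_{t+1},V_{t+1}\in\mathcal V_{(4n-1)D}$.

By induction, $\pi_{i,t}\in\mathcal S_{2n(4n-1)^t}$. Markov's inequality with $p=2+\log\frac{K(T+1)}\delta$ and a union bound over $i$ and $t$ finish the proof. □
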